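\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\corner}{\mathcal{C}}
\newcommand{\SC}{\mathcal{SC}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Number of Split Rounds Needed to Approximate\\ a Corner Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu and Molinaro gave pure-integer corner relaxations whose split closure has an arbitrarily bad integrality gap. A second round of split cuts solves their examples exactly. We ask how many rounds are needed in general to come within a constant factor of the optimum. For any fixed number $d\ge 3$ of non-basic variables the answer is $\Theta(\log\log D)$, where $D$ is the denominator of the data. More generally, $O(\log L)$ rounds close half of the gap of every mixed-integer program of encoding length $L$ with a fixed number of integer variables. This is tight, and improves exponentially on the polynomial bound known for pure-integer programs. We also determine when some iterated split closure approximates the continuous infinite relaxation with $n\ge2$ rows within a finite factor: exactly when $n=2$ and the right-hand side is rational.
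\end{abstract}

\section{Introduction}

The power of a family of cutting planes is usually measured in one of two ways. The first is \emph{rank}: how many rounds of cuts produce the integer hull? The second is \emph{strength}: how well does one round approximate it? Split cuts can do badly on both counts. Their rank can be infinite for mixed-integer programs~\cite{CKS} and is unbounded for pure-integer programs in dimension three~\cite{reverse}. One round can be arbitrarily weak, as shown by Basu et al.~\cite{BBCM} for two-row continuous corner relaxations and by Basu and Molinaro~\cite{BM} for one-row pure-integer ones.

These results leave open whether a \emph{few} rounds always give a good approximation. The rank lower bounds in~\cite{CKS,reverse} only show that a round may shrink the gap by no more than a constant factor. The example of~\cite{BM} has two non-basic variables, so it is a planar cone, and its second split closure is already the integer hull~\cite[Remark 34]{plane}. Is the weakness of the split closure a phenomenon of the first round only? If not, how many rounds remove it?

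In this paper we answer both questions for problems with a fixed number of integer variables. Definitions are collected in Section~\ref{sec:prelim} and the results are stated in Section~\ref{sec:results}.

\subsection{Preliminaries}\label{sec:prelim}

Logarithms are in base 2 and $\|\cdot\|$ is the Euclidean norm. The \emph{denominator} of a finite set of rational vectors is the least positive integer that makes all of them integral.

\subsubsection{Corner Relaxations}

For $f\in\R^n\setminus\Z^n$ and finite sets $R,Q\subseteq\Q^n$, the \emph{corner relaxation} $\corner(f,R,Q)$ consists of the solutions of
\[
x=f+\sum_{r\in R}r\,s(r)+\sum_{q\in Q}q\,y(q),\qquad x\in\Z^n,\quad s\in\R^R_+,\quad y\in\Z^Q_+ .
\]
The variables $s,y$ are \emph{non-basic}. The relaxation is \emph{pure-integer} if $R=\emptyset$ and \emph{continuous} if $Q=\emptyset$.

\subsubsection{Iterated Split Closures}

Let $P$ be a convex set of points $(x,s)$, where $x\in\R^d$ now lists all the integer variables. An \emph{integral function} is an affine function of $x$ with integer coefficients and integer constant term. The \emph{split closure} of $P$ is
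\[
\SC(P)=\bigcap_{\alpha\text{ integral}}\conv\big(P\setminus\{0<\alpha<1\}\big).
\]
We put $\SC^0(P)=P$ and $\SC^{k+1}(P)=\SC(\SC^k(P))$. The closures of a corner relaxation are those of its linear relaxation.

\subsubsection{Gaps}

For an objective $c$, let $\opt(c)$ be its infimum over the mixed-integer points of $P$, and $\opt_k(c)$ its infimum over $\SC^k(P)$. For a non-empty corner relaxation $\corner$, let $\rho_k(\corner)$ be the least $\rho\ge1$ such that $\opt(c)\le\rho\opt_k(c)$ for all non-negative costs $c$ on the non-basic variables, or $\infty$ if there is none. Note that $\opt_0(c)=0$ for such costs. The gap of the \emph{continuous infinite relaxation} after $k$ rounds is
\[
\rho_k(f)=\sup\{\rho_k(\corner(f,R,\emptyset)) : R\subseteq\Q^n\text{ finite},\ \corner(f,R,\emptyset)\ne\emptyset\}.
\]

\subsection{Statement of Results}\label{sec:results}

Our main result is that the number of rounds needed to halve the gap is doubly logarithmic in the magnitude of the data.

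\begin{thm}\label{thm:upper}
For every $d$ there is a constant $C_d$ such that the following hold for all integers $j\ge1$.
\begin{enumerate}
\item[(a)] Let $P$ be given by a rational system of encoding length $L$, with $d$ integer variables and any number of continuous ones, and suppose that $P$ has a mixed-integer point. For every linear objective $c$ bounded below on $P$ and every $k\ge C_d\,j\log(j+L)$,
\[
\opt(c)-\opt_k(c)\le 2^{-j}\big(\opt(c)-\opt_0(c)\big).
\]
\item[(b)] Let $\corner=\corner(f,\emptyset,Q)$ be non-empty, with any number of rows, where $|Q|=d$ and $Q$ has denominator $D$. Then $\rho_k(\corner)\le 1/(1-2^{-j})$ for every $k\ge C_d\,j\log(j+\log D)$.
\end{enumerate}
\end{thm}

The proof rests on a lifting lemma (Lemma~\ref{lem:lift}): a rounding cut derived on a suitable lattice subspace can be reproduced in the whole space in a doubly logarithmic number of rounds. The next theorem shows that this cost is unavoidable.

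\begin{thm}\label{thm:lower}
Let $b<N$ be consecutive positive Fibonacci numbers, let $\theta=b/N$, and let $\corner_N$ be the one-row pure-integer corner relaxation
\[
x=\theta+\theta y_1+\frac{y_2-y_3}{N^2},\qquad x\in\Z,\quad y\in\Z^3_+ .
\]
For $c=y_1+y_2+y_3$ and every $k\ge0$,
\[
\opt(c)=N-1\qquad\text{and}\qquad \opt_k(c)\le 12\,N^{1-2^{-k-1}} .
\]
The same holds if $y_2$ and $y_3$ are continuous.
\end{thm}

So \emph{every} iterated split closure can be arbitrarily bad, and any constant factor requires $\log\log N-O(1)$ rounds. The example has $D=N^2$ and $L=O(\log N)$. Hence the case $j=1$ of Theorem~\ref{thm:upper} is tight up to the constant $C_d$, for $d\ge2$ in part~(a) and for $d\ge3$ in part~(b). For smaller $d$, at most two rounds give the integer hull.

Finally we consider the infinite relaxation, where only $f$ is fixed and there is no bound on the size of the rays. With one row the split closure is the integer hull, so let $n\ge2$.

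\begin{thm}\label{thm:infinite}
Let $f\in\R^n\setminus\Z^n$ with $n\ge2$.
\begin{enumerate}
\item[(a)] If $n\ge3$ or $f\notin\Q^n$, then $\rho_k(f)=\infty$ for every $k$.
\item[(b)] If $n=2$ and $f$ has denominator $D$, then $\rho_1(f)=\infty$ and $\rho_k(f)\ge D^{2^{-k-1}}/40$ for every $k$. On the other hand, for an absolute constant $C$,
\[
\rho_2(f)\le CD\qquad\text{and}\qquad\rho_k(f)\le C\ \text{ for all } k\ge C\log\log(2D).
\]
\end{enumerate}
\end{thm}

\paragraph{Comparison with earlier bounds}
Iterated split closures are known to converge to the mixed-integer hull~\cite{OM,DW}. The closest quantitative results are due to Bhardwaj and Narayanan, who proved that the split rank of a pure-integer polyhedron is polynomial in $L$, first in fixed dimension~\cite{BN1} and then in general~\cite{BN2}. The key step of the second paper halves the gap in polynomially many rounds~\cite[Lemma 3]{BN2}. For fixed $d$, Theorem~\ref{thm:upper} lowers this to the optimal order $\log L$ and allows continuous variables. Our constant $C_d$ grows very fast, so we do not improve their bound when $d$ is part of the input.

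On the negative side, Theorems~\ref{thm:lower} and~\ref{thm:infinite} extend the results of~\cite{BM} and~\cite{BBCM} from the first closure to all closures. The equality $\rho_1(f)=\infty$ for rational $f$ is due to Averkov, Basu and Paat~\cite[Theorem 3]{ABP}, and we include it for completeness. Lower bounds on rank in terms of the integrality gap of packing and covering problems appear in~\cite{BDDM}.

Several of our tools are classical. The only cuts used in Theorem~\ref{thm:upper} are mixed-integer rounding cuts~\cite{NW}. Treating the hyperplanes of a flat direction one at a time goes back to Cook, Coullard and Tur\'an~\cite{CCT}, and flatness also drives the induction in~\cite{BN1}. Diophantine approximation was used in~\cite{DDV} to lift Chv\'atal--Gomory cuts from faces. Here the subspaces are not faces, and the difficulty is to bound the number of rounds that the lifting takes.

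\section{Split Cuts and Rounding Sequences}

We first replace the closures by convex functions of the integer variables. A \emph{rounding sequence} is a sequence $g_0\le g_1\le\cdots$ of convex functions $\R^d\to\R$ such that, for every $k$, every affine $\ell$, every integral $\alpha$ and all reals $\lambda\ge t>0$,
\begin{equation}\label{eq:round}
g_k\ge\ell\quad\text{and}\quad g_k+\lambda\alpha\ge\ell+t
\qquad\Longrightarrow\qquad g_{k+1}+t\alpha\ge\ell+t .
\end{equation}
Inequalities between functions are meant on all of $\R^d$ unless a domain is named. Dropping initial terms, scaling by a positive number and adding a constant all preserve rounding sequences.

Let $P$ be a polyhedron with a mixed-integer point. Call an affine objective $c$ \emph{normalized} if $\opt_0(c)=0$ and $\opt(c)=1$. For such $c$ and $M>0$, define
\begin{equation}\label{eq:hk}
h_k(x)=\inf\{c(x',s')+M\|x-x'\| : (x',s')\in\SC^k(P)\}.
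\end{equation}

\begin{lemma}\label{lem:seq}
The functions $h_k$ are non-negative and $M$-Lipschitz, and they form a rounding sequence. Moreover, $c(x,s)\ge h_k(x)$ on $\SC^k(P)$.
\end{lemma}

\begin{proof}
Only \eqref{eq:round} needs an argument. An affine function of $x$ is a minorant of $h_k$ exactly when it is $M$-Lipschitz and at most $c$ on $\SC^k(P)$. Suppose that $\ell$ and $\ell+t-\lambda\alpha$ are minorants of $h_k$, and let $\ell'=\ell+t-t\alpha$. The gradient of $\ell'$ lies on the segment between their gradients, so $\ell'$ is $M$-Lipschitz. We have $\ell'\le\ell$ where $\alpha\ge1$, and $\ell'\le\ell+t-\lambda\alpha$ where $\alpha\le0$. Hence $\ell'\le c$ on $\SC^{k+1}(P)$.
\end{proof}

The next lemma says that a penalty of polynomial size is exact, whatever the objective.

\begin{lemma}\label{lem:penalty}
If $P$ is given by a rational system of encoding length $L$, there is $M\ge4$, with $\log M$ polynomial in $L$, such that $h_0\ge1$ on $\Z^d$ for every normalized $c$.
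\end{lemma}

\begin{proof}
Let $\sigma_i$ be the slacks of the inequalities defining $P$, and let $P_x$ be the projection of $P$ on $\R^d$. By standard estimates there is $M_1\ge2$, with $\log M_1$ polynomial in $L$, such that:
\begin{enumerate}
\item[(i)] All mixed-integer points of $P$ lie in $\conv(V)+\rec(P)$, for a finite set $V$ of mixed-integer points of $P$ whose non-zero slacks are at least $1/M_1$.
\item[(ii)] Every point of $\Z^d\setminus P_x$ is at distance at least $1/M_1$ from $P_x$.
\item[(iii)] If $x\in P_x$ and $(x',s')\in P$, then some $(x,s)\in P$ has $\sum_i|\sigma_i(x,s)-\sigma_i(x',s')|\le M_1\|x-x'\|$.
\end{enumerate}
Here (i) is Meyer's theorem with the usual size bounds~\cite[Section 4.8]{CCZ}, (ii) holds because $P_x$ is described by integer inequalities of polynomial size, and (iii) is Hoffman's bound (see~\cite[Chapter 10]{Sch}).

By duality $c=\sum_i\mu_i\sigma_i$ with $\mu\ge0$. Put $c'=\sum_i\min\{\mu_i,M_1\}\sigma_i$, so that $0\le c'\le c$ on $P$. At a point of $V$, either $c'=c$ or a truncated term is at least 1. So $c'\ge1$ on $V$, and by (i) at all mixed-integer points of $P$.

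Take $M=M_1^2$, $x\in\Z^d$ and $(x',s')\in P$. If $x\notin P_x$, then $M\|x-x'\|\ge1$ by (ii). Otherwise (iii) gives $c'(x',s')+M\|x-x'\|\ge c'(x,s)\ge1$.
\end{proof}

We use two standard facts. The first is the Hahn--Banach theorem.

\begin{fact}\label{fact:HB}
Let $g:\R^d\to\R$ be convex. An affine minorant of $g$ on an affine subspace extends to an affine minorant of $g$ on $\R^d$.
\end{fact}

A \emph{lattice subspace} is an affine subspace $H$ spanned by its integer points. Every affine function on $H$ that takes integer values on $H\cap\Z^d$ is the restriction of an integral function. So Khinchine's flatness theorem (see~\cite[Theorem 9]{ABP}) can be stated as follows.

\begin{fact}\label{fact:flat}
There is an integer $w=w(d)\ge1$ with the following property. If $H\subseteq\R^d$ is a lattice subspace and $K\subseteq H$ is a non-empty, relatively open convex set with no integer point, then some integral function $z$ has $z(H\cap\Z^d)=\Z$ and $0<z<w$ on $K$.
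\end{fact}

\section{Lifting from a Lattice Subspace}\label{sec:lift}

A \emph{flag} is a list $z_1,\dots,z_i$ of integral functions such that $z_j(H_{j-1}\cap\Z^d)=\Z$ for each $j$, where $H_0=\R^d$ and $H_j=H_{j-1}\cap\{z_j=0\}$. Each $H_j$ is a lattice subspace of dimension $d-j$. We write $H=H_i$. A function $g$ is \emph{$\epsilon$-adapted} to the flag if $g\ge0$ and
\[
-\epsilon g\le z_j\le w+\epsilon g\quad\text{on }H_{j-1},\qquad j=1,\dots,i .
\]
Any larger function is then $\epsilon$-adapted too.

Throughout this section we fix a flag and a rounding sequence $(g_k)$ with $g_0$ $\epsilon$-adapted. Suppose that $g_0+\lambda\alpha\ge1$ holds on $H$, with $\lambda\ge1$. If we could work inside $H$, one rounding would lower $\lambda$ to 1. However, extending the inequality to $\R^d$ replaces $\alpha$ by $\alpha+v$ with $v\in\spn(z_1,\dots,z_i)$, and this function need not be integral. We have to correct it before rounding.

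\subsection{Correctors}

By Fact~\ref{fact:HB} there are functions $u_j^\pm\in\pm z_j+\spn(z_1,\dots,z_{j-1})$ with $u_j^-\le\epsilon g_0$ and $u_j^+\le w+\epsilon g_0$ on $\R^d$. A \emph{corrector of weight $\mu$} is a non-negative combination $U$ of the $u_j^\pm$ whose coefficients sum to at most $\mu$. It is \emph{one-sided} if it uses only the $u_j^-$. Correctors vanish on $H$ and satisfy
\begin{equation}\label{eq:corr}
U\le\mu(w+\epsilon g_0),\qquad\text{and}\qquad U\le\mu\epsilon g_0\ \text{ if $U$ is one-sided}.
\end{equation}

\begin{lemma}\label{lem:corr}
Let $v,v_1,v_2,\dots$ belong to $\spn(z_1,\dots,z_i)$.
\begin{enumerate}
\item[(a)] There is a one-sided corrector $U$ of weight $d$ such that $v+U$ is integral.
\item[(b)] If $T\ge2$ is an integer and the sequence $v_1,v_2,\dots$ has at least $T^{2^d}$ terms, then $v_m-v_l+U$ is integral for some $l<m$ and some corrector $U$ of weight $d/T$.
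\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j=i,\dots,1$ in turn, add $u_j^-$ with a coefficient in $[0,1)$ that makes the coefficient of $z_j$ an integer.

(b) We show by induction on $j$ that weight $j/T$ suffices for any sequence of more than $T^{2^j-1}$ elements of $\spn(z_1,\dots,z_j)$. For $j=0$ there are at least two elements and all are zero.

For $j\ge1$, write the coefficient of $z_j$ in $v_l$ as $n_l+\phi_l$ with $n_l\in\Z$ and $\phi_l\in[0,1)$. More than $(T^{2^{j-1}-1})^2$ of the $\phi_l$ lie in one interval of length $1/T$. By the Erd\H{o}s--Szekeres theorem, more than $T^{2^{j-1}-1}$ of these form a monotone subsequence. Along it, put
\[
v_l'=v_l-n_lz_j+\phi_lu_j^-\ \text{ if it is non-decreasing},\qquad v_l'=v_l-n_lz_j-\phi_lu_j^+\ \text{ otherwise}.
\]
Then $v'_l\in\spn(z_1,\dots,z_{j-1})$. For $l<m$, the difference $v_m'-v_l'$ is the sum of $v_m-v_l$, an integral function, and a corrector of weight $1/T$. Apply the induction hypothesis to the $v_l'$.
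\end{proof}

Part (a) is enough when $\lambda$ is small.

\begin{lemma}\label{lem:one}
If $\alpha$ is integral, $1\le\lambda\le1/(d\epsilon)$ and $g_0+\lambda\alpha\ge1$ on $H$, then $g_1+\alpha\ge1$ on $H$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:HB}, $g_0+\lambda(\alpha+v)\ge1$ on $\R^d$ for some $v\in\spn(z_1,\dots,z_i)$. Take $U$ from Lemma~\ref{lem:corr}(a), so that $\beta=\alpha+v+U$ is integral. Then $g_0\ge\lambda U$ by \eqref{eq:corr}, and $g_0+\lambda\beta\ge\lambda U+1$. Rule \eqref{eq:round} gives $g_1+\beta\ge\lambda U+1$. Now restrict to $H$.
\end{proof}

\subsection{Good Scales}

When $\lambda$ is large we correct a multiple of $\alpha+v$ instead. Fix $v\in\spn(z_1,\dots,z_i)$ and put $J=2^{d+2}$. For an integer $B\ge4$, call a real $\lambda>0$ \emph{$B$-good} if there are an integer $N\in[\lambda/B^3,\lambda/B]$ and a corrector $U$ of weight $d/B^4$ such that $Nv+U$ is integral. A given $\lambda$ may fail to be good, but only boundedly many well-separated scales can fail.

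\begin{lemma}\label{lem:good}
If $\lambda_1\ge B^2$ and $\lambda_{j+1}\ge B^2\lambda_j$ for $1\le j<J$, then one of $\lambda_1,\dots,\lambda_J$ is $B$-good.
\end{lemma}

\begin{proof}
Let $A_j=\lfloor\lambda_j/B^2\rfloor\ge\lambda_j/(2B^2)$. Then $A_{j+1}\ge B^2A_j$, so $(B-1)\sum_{l<j}A_l\le A_j/2$. Consider the sums $S=\sum_j n_jA_j$ with digits $n_j\in\{0,\dots,B-1\}$. If $j$ is the largest index at which two digit strings differ, the absolute difference of their sums lies in
\[
[A_j/2,\ BA_j]\subseteq[\lambda_j/B^3,\ \lambda_j/B].
\]
In particular there are $B^J=(B^4)^{2^d}$ distinct sums. List the functions $Sv$ in increasing order of $S$ and apply Lemma~\ref{lem:corr}(b) with $T=B^4$.
\end{proof}

\subsection{The Lifting Lemma}

Let $B_p=2^{2^p}$. Fix $p_0\ge1$ such that $B_{p_0}\ge8Jdw$, and put $\epsilon_d=1/(1+16JdB_{p_0})$.

\begin{lemma}\label{lem:lift}
Suppose that $g_0$ is $\epsilon_d$-adapted, $\alpha$ is integral, $\lambda\ge1$ and $g_0+\lambda\alpha\ge1$ on $H$. Then $g_k+\alpha\ge1$ on $H$ for some $k\le1+8J\log\log(\lambda+3)$.
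\end{lemma}

\begin{proof}
By Fact~\ref{fact:HB}, $g_0+\lambda a\ge1$ on $\R^d$, where $a=\alpha+v$ and $v\in\spn(z_1,\dots,z_i)$. Goodness refers to this $v$. Start from $\lambda_0=\lambda$, and as long as $\lambda_k\ge B_{p_0}$ perform the following step.
\begin{itemize}
\item If $\lambda_k$ is $B_p$-good for some $p>p_0$, take the largest such $p$, with witnesses $N_k$ and $U_k$. The step has \emph{class $p$}.
\item Otherwise let $N_k=\lfloor\lambda_k/B_{p_0}\rfloor$, and let $U_k$ be a one-sided corrector of weight $d$ with $N_kv+U_k$ integral. The step has \emph{class $p_0$}.
\end{itemize}
Put $\lambda_{k+1}=2N_k$ and $\sigma_k=\lambda_k/N_k$. In class $p>p_0$ we have $B_p\le\sigma_k\le B_p^3$, and in class $p_0$ we have $B_{p_0}\le\sigma_k\le2B_{p_0}$.

\begin{claim}\label{claim:count}
Each class contains fewer than $8J$ steps.
\end{claim}

\begin{proof}
A step of class $p$ has $\lambda_k\ge B_p$ and $\lambda_k/\lambda_{k+1}\ge B_p/2\ge B_p^{1/2}$. Suppose there are $8J$ such steps. List their values $\lambda_k$ in increasing order and keep every eighth one. The first number kept, and all ratios of consecutive numbers kept, are at least $B_p^4=B_{p+1}^2$. By Lemma~\ref{lem:good} one of them is $B_{p+1}$-good, which contradicts the definition of its class.
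\end{proof}

Only classes with $B_p\le\lambda$ occur. So the process stops after $k^*\le8J\log\log(\lambda+3)$ steps, with $1\le\lambda_{k^*}<B_{p_0}$.

\begin{claim}\label{claim:error}
If $0\le\tau_k\le\sigma_k$ for all $k<k^*$, then $\sum_k\tau_kU_k\le1+g_0$.
\end{claim}

\begin{proof}
By Claim~\ref{claim:count}, the classes $p>p_0$ contribute a corrector of weight
\[
\sum_{p>p_0}8J\cdot B_p^3\cdot\frac{d}{B_p^4}\le\frac{8Jd}{B_{p_0}}\le\frac1w .
\]
Class $p_0$ contributes a one-sided corrector of weight $16JdB_{p_0}$. By \eqref{eq:corr}, the sum is at most $1+\epsilon_d(1+16JdB_{p_0})g_0=1+g_0$.
\end{proof}

Let $V_k=\sum_{l<k}(\sigma_l-2)U_l$. We show by induction that
\begin{equation}\label{eq:inv}
g_k+\lambda_ka\ge1+V_k\qquad(0\le k\le k^*).
\end{equation}
This holds for $k=0$. Assume it for some $k<k^*$, and put $\beta=N_ka+U_k$ and $\ell=V_k+\sigma_kU_k-1$. Then $\beta$ is integral, and $g_k\ge\ell$ by Claim~\ref{claim:error}. Inequality \eqref{eq:inv} reads $g_k+\sigma_k\beta\ge\ell+2$. Rule \eqref{eq:round} with $t=2$ gives $g_{k+1}+2\beta\ge\ell+2$, which is \eqref{eq:inv} for $k+1$.

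On $H$ we obtain $g_{k^*}+\lambda_{k^*}\alpha\ge1$. Since $\lambda_{k^*}<B_{p_0}\le1/(d\epsilon_d)$, Lemma~\ref{lem:one} finishes the proof in one more round.
\end{proof}

\section{Closing the Gap}

In this section, constants hidden in $O(\cdot)$ depend only on $d$.

\subsection{Induction on Flags}

The \emph{height} of a flag $z_1,\dots,z_i$ is the $i$-dimensional volume of the parallelepiped spanned by the gradients of the $z_j$. The empty flag has height 1. The square of the height is a positive integer, so the height is always at least 1.

\begin{lemma}\label{lem:flag}
For $0\le i\le d$ there is $\gamma_i\in(0,1]$, depending only on $i$ and $d$, with the following property. Let $M\ge4$ and let $(g_k)$ be a rounding sequence of $M$-Lipschitz functions. Suppose that $g_0$ is $\epsilon_d$-adapted to a flag of length $i$ and height at most $M$, and that $g_0\ge1$ on $H\cap\Z^d$. Then $g_k\ge\gamma_i$ on $H$ for some $k=O(\log\log M)$.
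\end{lemma}

\begin{proof}
We use downward induction on $i$. If $i=d$, then $H$ is an integer point and we take $\gamma_d=1$. For $i<d$ put
\[
\kappa=\frac{\epsilon_d\gamma_{i+1}}{2w}\le\frac12,\qquad \gamma_i=\frac{\kappa^w}{4}.
\]
We may assume that $g_0(x^0)<1/2$ for some $x^0\in H$. Apply Fact~\ref{fact:flat} to $K=\{x\in H:g_0(x)<1\}$ to obtain $z$.

Let $\zeta$ be the norm of the gradient of $z$ along $H$. The set $K$ contains the ball of $H$ with center $x^0$ and radius $1/(2M)$, so $\zeta\le wM$. Appending $z-j$ to the flag, for $j\in\Z$, multiplies the height by $\zeta$. Hence $\zeta\ge1/M$, and the longer flag has height at most $wM^2$. We also have
\begin{equation}\label{eq:up}
z\le w+2wg_0\quad\text{on }H.
\end{equation}
Indeed, let $x\in H$ have $z(x)>w$. Then $z=w$ at a point $(1-\mu)x^0+\mu x$ with $0<\mu<1$ and $\mu\le w/(z(x)-w)$. That point is outside $K$, so $1\le1/2+\mu g_0(x)$, and \eqref{eq:up} follows.

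\begin{claim}\label{claim:cut}
Let $\kappa^w\le t\le1$ and $\alpha=\pm(z-j)$ with $j\in\Z$. Suppose that $g_k\ge t$ on $H\cap\{\alpha=0\}$, and that $g_k<t/2$ at some point of $H\cap\{0<\alpha\le1\}$. Then $g_{k'}\ge\frac t2(1-\alpha)$ on $H$ for some $k'=k+O(\log\log M)$.
\end{claim}

\begin{proof}
By Fact~\ref{fact:HB}, $g_k\ge t(1-\sigma\alpha)$ on $H$ for some real $\sigma$. The given point forces $\sigma>1/2$. The Lipschitz bound forces $t\sigma\zeta\le M$, so $\sigma\le M^2/t$. Now $\frac2tg_k+2\sigma\alpha\ge1$ on $H$, and $\frac2tg_k\ge g_0$ is $\epsilon_d$-adapted. Apply Lemma~\ref{lem:lift} to the sequence $(\frac2tg_{k+l})_{l\ge0}$ with $\lambda=2\sigma$.
\end{proof}

\begin{claim}\label{claim:peel}
For $j=0,\dots,w$ there is $k_j=O(\log\log M)$ such that $g_{k_j}\ge\kappa^j$ on $H\cap\{z=j\}$.
\end{claim}

\begin{proof}
Since $K$ misses $\{z=0\}$, we can take $k_0=0$. Assume the statement for $j<w$, and let $t=\kappa^j$ and $z'=z-j-1$. If $g_{k_j}\ge t/2$ on $H\cap\{z'=0\}$, take $k_{j+1}=k_j$.

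Otherwise Claim~\ref{claim:cut} with $\alpha=z-j$ gives $z'\ge-\frac2tg_{k'}$ on $H$. Consider the rounding sequence
\[
g'_l=\frac{2w}{\epsilon_dt}\,g_{k'+l},\qquad l\ge0 .
\]
We have $g'_0\ge g_0$. By the lower bound on $z'$ and by \eqref{eq:up}, $g_0'$ is $\epsilon_d$-adapted to the flag extended by $z'$. The new Lipschitz constant and height are $O(M^2)$. So the lemma for $i+1$ gives $g'_l\ge\gamma_{i+1}$ on $H\cap\{z'=0\}$ for some $l=O(\log\log M)$. This says that $g_{k'+l}\ge\kappa t$ there.
\end{proof}

Let $t=\kappa^w$ and $k=\max_jk_j$. By Claim~\ref{claim:peel} and the choice of $z$, we have $g_k\ge t$ on $H\cap\{z\in\Z\}$. If $g_k\ge t/2$ on $H$ we are done. Otherwise $g_k<t/2$ at a point of $H$ with $j<z<j+1$ for some integer $j$. Apply Claim~\ref{claim:cut} to $\alpha=z-j$ and to $\alpha=j+1-z$. Averaging the two conclusions gives $g_{k'}\ge t/4=\gamma_i$ on $H$, with $k'=O(\log\log M)$.
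\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $\opt(c)>\opt_0(c)$, and then that $c$ is normalized. Suppose that $M\ge4$ is such that the functions \eqref{eq:hk} satisfy $h_0\ge1$ on $\Z^d$.

If $h_k\ge1-\eta$ on $\R^d$ with $0<\eta\le1$, apply Lemma~\ref{lem:flag} with the empty flag to the sequence $(h_{k+l}-1+\eta)/\eta$. After $O(\log\log(M/\eta))$ more rounds, $\eta$ can be replaced by $(1-\gamma_0)\eta$. Starting from $\eta=1$, we reach $\eta\le2^{-j}$ in $O(j)$ repetitions. By Lemma~\ref{lem:seq},
\begin{equation}\label{eq:final}
\opt_k(c)\ge1-2^{-j}\quad\text{for some }k=O\big(j\log(j+\log M)\big).
\end{equation}
Part (a) now follows from Lemma~\ref{lem:penalty}.

For part (b), the vectors $y\in\Z^d$ that make $x$ integral form a coset $y^0+\Lambda$ of a lattice with $D\Z^d\subseteq\Lambda\subseteq\Z^d$. The Hermite basis $W$ of $\Lambda$ has entries in $[0,D]$. The substitution $y=y^0+Wu$ identifies $\R^d$ with the lattice subspace defined by the equations of $\corner$, and $\Z^d$ with its integer points. It therefore identifies integral functions and split closures, and we can work with the $d$ integer variables $u$. Let
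\[
h(u)=\sum_{i=1}^d\max\big\{\min\{c_i,1\}\,y_i,\ -y_i\big\}.
\]
This function is $d^2D$-Lipschitz and is at most $c$ where $y\ge0$. Hence $h_0\ge h$ for $M=4d^2D$. All terms of $h$ are non-negative. At an integer $u$, either one of them is at least 1, or $y\ge0$ and $h(u)=\sum_ic_iy_i\ge1$. So $h_0\ge1$ on $\Z^d$, and \eqref{eq:final} gives part (b). \qed

\section{Lower Bounds and Applications}

We begin with two observations. The first holds because an integral function composed with the map $T$ below is again integral.

\begin{observation}\label{obs:embed}
Let $T$ be an affine map with $T(P)\subseteq P'$ such that each integer variable of $P'$, composed with $T$, is an integral function. Then $T(\SC^k(P))\subseteq\SC^k(P')$ for all $k$.
\end{observation}

Call a subset of the linear relaxation of a corner \emph{upward closed} if it is closed under increasing non-basic variables, with $x$ updated accordingly. A ray that starts outside a strip $\{0<\alpha<1\}$ has arbitrarily distant points outside it. This gives the second observation.

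\begin{observation}\label{obs:up}
If $S$ is upward closed, then so is $\conv(S\setminus\{0<\alpha<1\})$. In particular, all split closures of a corner relaxation are upward closed.
\end{observation}

\subsection{A Pure-Integer Program on Which Every Closure Is Weak}

We prove Theorem~\ref{thm:lower}. As in~\cite{CKS}, we exhibit a point that survives each round. Put
\[
q=1+y_1,\qquad e=x-\theta q=(y_2-y_3)/N^2 .
\]
The line $e=0$ has no integer point with $0<q<N$, so on this line a single cut would give $q\ge N$. The obstacle is that an integral function that varies slowly along the line must vary quickly across it. This is a classical property of the Fibonacci lattice.

\begin{lemma}\label{lem:fib}
If $A,B\in\Z$, $m=Ab+BN$ and $Am\ne0$, then $|Am|\ge N/4$.
\end{lemma}

\begin{proof}
Cassini's identity $N^2-Nb-b^2=\pm1$ gives
\[
N^2(A^2+AB-B^2)=\pm A^2+(N+2b)Am-m^2 .
\]
The left side is a non-zero multiple of $N^2$, because $A\neq0$ and $\sqrt5$ is irrational. With $X=|Am|$ we get $N^2\le2X^2+3NX$, and so $X\ge N/4$.
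\end{proof}

Write $\SC^k$ for the closures of $\corner_N$, and $p(q,u)$ for the point with $y=(q-1,u,u)$ and $x=\theta q$.

\begin{lemma}\label{lem:survive}
Let $q_0\ge1$, $2q_0\le q_1\le N$ and $E=4q_0N^2/q_1^2$. If $p(q_0,u)\in\SC^k$, then $p(q_1,u+E)\in\SC^{k+1}$.
\end{lemma}

\begin{proof}
Let $p'=p(q_1,u+E)$. By Observation~\ref{obs:up}, $\SC^k$ contains every point of the linear relaxation with $q\ge q_0$ and $y_2,y_3\ge u$, including $p'$. Take an integral $\alpha$ with $0<\alpha(p')<1$. We must show that $p'$ lies in $S=\conv(\SC^k\setminus\{0<\alpha<1\})$. Substituting $y_2=y_3+N^2x-Nbq$, we can write
\[
\alpha=Ax+Bq+Gy_3-j=\frac mNq+Ae+Gy_3-j,
\]
with $A,B,G,j\in\Z$ and $m=Ab+BN$.

If $G\ne0$, the two points $p(q_1,u+E\pm1)$ are outside the strip. They lie in $\SC^k$ because $E\ge1$, and $p'$ is their midpoint.

Let $G=0$. Then $m\ne0$, since $\alpha(p')\notin\Z$. Replacing $\alpha$ by $1-\alpha$ if necessary, assume $m\ge1$. With $t_0=jN/m$ and $t_1=(j+1)N/m$ we have $t_0<q_1<t_1$, so $j\ge0$. If $j\ge1$, then $t_0\ge t_1/2>q_0$. In that case $p'$ lies between the points $p(t_0,u+E)$ and $p(t_1,u+E)$ of $\SC^k$, where $\alpha$ equals 0 and 1.

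Finally let $j=0$. Then $m<N/q_1<N$, so $A\neq0$, and Lemma~\ref{lem:fib} gives $|A|\ge N/(4m)$. Put $e_0=-mq_0/(NA)$. Then $N^2|e_0|\le4m^2q_0\le E$, so $\SC^k$ has a point with $q=q_0$, $e=e_0$ and $y_2,y_3\in[u,u+E]$. At this point $\alpha=0$, while $\alpha=1$ at $p(t_1,u)\in\SC^k$. The segment between them contains a point of $S$ with $q=q_1$ and $y_2,y_3\le u+E$. Since $S$ is upward closed, $p'\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ and $q\ge1$ be integers. If $e=0$, then $N$ divides $q$, so $y_1\ge N-1$. Otherwise $|e|\ge1/N$, so $y_2+y_3\ge N$. As $p(N,0)$ is feasible, $\opt(c)=N-1$.

Let $\tau=N^{-2^{-k-1}}$. We need $\opt_k(c)\le12\tau N$, which is clear if $\tau>1/4$. Otherwise define
\[
q_{k-i}=2^{i+2}\,\tau^{2^{i+1}-1}N,\qquad i=0,\dots,k .
\]
Then $q_0\ge1$ and $q_k=4\tau N\le N$. For $1\le i\le k$,
\[
\frac{q_{k-i}}{q_{k-i+1}}=2\tau^{2^i}\le\frac12
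\qquad\text{and}\qquad
\frac{4q_{k-i}N^2}{q_{k-i+1}^2}=2^{2-i}\tau N .
\]
Starting from $p(q_0,0)\in\SC^0$, apply Lemma~\ref{lem:survive} $k$ times. We get $p(q_k,u)\in\SC^k$ with $u\le4\tau N$, a point of cost at most $12\tau N$.

The computation of $\opt(c)$ did not use the integrality of $y_2,y_3$, and dropping it only enlarges the closures.
\end{proof}

\subsection{The Continuous Infinite Relaxation}

We prove Theorem~\ref{thm:infinite}. The value $\rho_k(f)$ is invariant under affine unimodular maps. For $n\ge2$, these maps act transitively on the rational points with a given denominator.

\paragraph{Bad examples with two rows}
Take $b,N,\theta$ as in Theorem~\ref{thm:lower}, and suppose that
\begin{equation}\label{eq:region}
0<f_2\le1,\qquad |f_1-\theta f_2|\le N^{-2}.
\end{equation}
Use the rays $(\theta,1)$, $(N^{-2},0)$, $(-N^{-2},0)$ with unit costs. A feasible point has $x_2\ge1$. If $x_1=\theta x_2$ then $s_1\ge N-1$, and otherwise $s_2+s_3\ge N-1$. So $\opt\ge N-1$.

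Some $s^0\ge0$ of cost at most 2 gives $x=(\theta,1)$. Observation~\ref{obs:embed} applies to the map from the linear relaxation of $\corner_N$ given by $(x,y)\mapsto((x,1+y_1),\,y+s^0)$. Hence $\opt_k\le2+12N^{1-2^{-k-1}}$, and
\begin{equation}\label{eq:gap}
\rho_k(f)\ge N^{2^{-k-1}}/28 .
\end{equation}

If $f$ has denominator $D$, let $N>D/2$ be the largest Fibonacci number not exceeding $D$. Then $f$ is equivalent to $(b,N)/D$, which satisfies \eqref{eq:region}. This gives $\rho_k(f)\ge D^{2^{-k-1}}/40$.

If $f\notin\Q^2$, its orbit is dense. Indeed, say $f_2$ is irrational. Adding integer multiples of $f_2$ and 1 moves $f_1$ to an irrational value near any target, and then $f_2$ can be moved in the same way. So \eqref{eq:gap} holds for every $N$, and $\rho_k(f)=\infty$.

For $k=1$ and rational $f$ we use a thin triangle, as in~\cite{BBCM,ABP}. Take $f=(1/D,0)$ and the rays $(M,-1)$, $(-M,-1)$, $(0,1/M)$ with unit costs, where $M$ is a positive integer. A feasible point with $x_2\ne0$ costs at least 1, and one with $x_2=0$ has $s_3=M(s_1+s_2)\ge1/D$. By~\cite[Theorem 1]{BM}, the split closure is given by the $\alpha$-cuts, where $\alpha\in\Z^2$ and $\alpha\cdot f\notin\Z$. Such a cut has right-hand side 1 and coefficient at least $|\alpha\cdot r|$ on the ray $r$. Since $\alpha_1\ne0$, its first two coefficients sum to at least $2M$. So $s=(\frac1{2M},\frac1{2M},0)$ lies in the closure and $\rho_1(f)\ge M/D$ for every $M$.

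\paragraph{Bad examples with more rows}
Let $n\ge3$. If $f\notin\Q^n$, use the construction above on two rows that include an irrational coordinate. For every other row $j$, add the two unit rays along the $j$-th axis at cost zero. By Observation~\ref{obs:embed}, the bound \eqref{eq:gap} persists.

If $f$ is rational, take $f=(0,0,1/D,0,\dots,0)$. In the first three coordinates use the rays
\[
(\theta,1,0),\quad(N^{-2},0,0),\quad(-N^{-2},0,0),\quad(\theta,1,-1/D),
\]
with unit costs. Integrality of $x_3$ forces $s_4\ge1$. So $x_2=s_1+s_4\ge1$, and $\opt\ge N$ as before. The section $s_4=1$ is a copy of the linear relaxation of $\corner_N$, so Observation~\ref{obs:embed} gives $\opt_k\le1+12N^{1-2^{-k-1}}$. Letting $N\to\infty$ completes part (a).

\paragraph{Two rounds}
It remains to prove the upper bounds in part (b). Let $f\in\Q^2$ have denominator $D$, and fix rays and costs with $\opt(c)=1$. Lemmas~\ref{lem:seq} and~\ref{lem:penalty} give a rounding sequence $(h_k)$ with $h_0\ge1$ on $\Z^2$. Its Lipschitz constant depends on the rays, so we cannot use it. Instead we use that $h_0(f+\cdot)$ is positively homogeneous, which is clear from \eqref{eq:hk}.

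Apply Fact~\ref{fact:flat} to $\{h_0<1\}$, with $w=w(2)$. By homogeneity, after an affine unimodular change of coordinates we have $0\le f_2\le1/2$ and $|x_2-f_2|\le wh_0$. Hence
\begin{equation}\label{eq:x2}
-wh_0\le x_2\le\tfrac12+wh_0 .
\end{equation}
So for every $\epsilon>0$ the function $(w/\epsilon)h_0$ is $\epsilon$-adapted to the flag $x_2$, with $H=\{x_2=0\}$. On the other lines $x_2\in\Z$ we have $h_0\ge1/(2w)$. It follows that
\begin{equation}\label{eq:finish}
h_k\ge t\text{ on }H\ \text{ and }\ t\le\tfrac1{2w}\qquad\Longrightarrow\qquad\opt_{k+1}(c)\ge t .
\end{equation}
Indeed, the points of the $k$-th closure with cost below $t$ form a convex set on which $x_2\notin\Z$. They all lie in one open split strip, so $c\ge t$ is a split cut.

By \eqref{eq:finish} we may assume that $h_0(\bar x)<1/2$ for some $\bar x\in H$. If $f_2=0$ we choose $\bar x=f$. After an integer translation, $0<\bar x_1<1$. All these assumptions are preserved by the reflection $x_1\mapsto1-x_1$.

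An affine minorant of $h_0$ that is tight at the origin vanishes at $f$, by homogeneity. Dividing it by $h_0(0)\ge1$, we find $a\in\R^2$ with
\begin{equation}\label{eq:a}
h_0+a\cdot x\ge1,\qquad a\cdot f=1 .
\end{equation}
Evaluating at $\bar x$ shows that $a_1>1/2$.

If $f_2>0$, then $h_0\ge1/(wD)$ on $H$. If $f_2=0$, then $a_1=1/f_1\in[1,D]$, and Lemma~\ref{lem:one} with $\epsilon=1/(2D)$ gives $2wDh_1+x_1\ge1$ on $H$. Adding the reflected inequality gives $h_1\ge1/(4wD)$ on $H$. In both cases \eqref{eq:finish} yields $\rho_2(f)\le4wD$.

\paragraph{A constant factor}
The slope $a_1$ may be arbitrarily large, but two rounds bring it down to a polynomial in $D$.

\begin{claim}\label{claim:slope}
There is $\lambda\in[1,4D^2]$ such that $6wh_2+\lambda x_1\ge1$ on $H$.
\end{claim}

\begin{proof}
If $a_1\le2D^2$, double \eqref{eq:a} and take $\lambda=2a_1$. Otherwise $f_2>0$. Write $f=\phi\,(m_1,m_2)$ with $\phi>0$ and $m_1,m_2$ coprime integers. Then $1/D\le\phi\le1/2$ and $1\le m_2\le D$. Let
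\[
\beta=m_2x_1-m_1x_2,\qquad\mu_0=a_1\phi/m_2\ge2 .
\]
Comparing values at $(1,0)$ and at $f$ shows that $\phi\,a\cdot x=\mu_0\beta+x_2/m_2$.

Since $m_1$ is invertible modulo $m_2$, the reals $\mu$ for which $\beta'=\mu\beta+x_2/m_2$ is integral form a coset of $\Z$. Choose one in $(\mu_0-1,\mu_0]$, so that $\mu\ge\mu_0/2\ge1$. Then $\sigma\beta'=a\cdot x+\nu x_2$, where
\[
\sigma=\frac{\mu_0}{\mu\phi}\ge1,\qquad 0\le\nu=\frac{\mu_0-\mu}{\mu m_2\phi}\le\frac{2}{a_1\phi^2}\le1 .
\]
By \eqref{eq:a} and \eqref{eq:x2}, $(1+w)h_0+\sigma\beta'\ge1$. Rule \eqref{eq:round} with $\ell=0$ gives $(1+w)h_1+\beta'\ge1$. Using \eqref{eq:x2} again, $(1+2w)h_1+\mu\beta\ge1/2$. A second rounding gives $2(1+2w)h_2+\beta\ge1$. On $H$ we have $\beta=m_2x_1$, so $\lambda=m_2$ works.
\end{proof}

Apply Lemma~\ref{lem:lift} with $d=2$ to the sequence $(6w/\epsilon_2)h_{2+l}$, $l\ge0$. For some $k=O(\log\log(2D))$ we get $(6w/\epsilon_2)h_k+x_1\ge1$ on $H$, and likewise the reflected inequality. Adding them gives $h_k\ge\epsilon_2/(12w)$ on $H$. By \eqref{eq:finish}, $\rho_{k+1}(f)\le12w/\epsilon_2$. This completes the proof of Theorem~\ref{thm:infinite}. \qed

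\end{document}
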